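# Cost barriers between solutions of the metric k-facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local search algorithm for the metric $k$-facility location problem changes a few facilities at a time. We ask how much the cost must rise when one given solution is transformed into another by such operations. For any two solutions of the same size and of cost at most $M$, we construct in polynomial time a sequence of swaps of at most $p$ facilities along which the cost never exceeds $(\frac32+\frac2p)M$. If facilities can also be inserted and deleted, and $k$ is at least $3-\sqrt3$ times the size of the solutions, the bound drops to $(3-\sqrt3+\epsilon)M$ for a large enough constant $p$. We determine the whole trade-off between these two values in the limit of large $p$. The constants are best possible. They are also computational thresholds: for every fixed $p$, it is NP-hard to approximate the smallest attainable peak cost within any smaller constant factor.

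**Mathematics Subject Classification.** 68W25, 68W40, 68Q17.

**Keywords and phrases.** Local search, $k$-facility location, reconfiguration, hardness of approximation.

## 1. Introduction

An instance of the metric $k$-facility location problem consists of a set $F$ of facilities with costs $f_i\ge0$, a nonempty set $C$ of clients, a metric $c$ on $F\cup C$, and an integer $k$. A solution is a nonempty set $X$ of at most $k$ facilities, and

$$\mathrm{cost}(X)=\mathrm{cost}_f(X)+\mathrm{cost}_s(X)=\sum_{i\in X}f_i+\sum_{j\in C}\min_{i\in X}c_{ij}.$$

Zero facility costs give the $k$-median problem, and dropping the bound $k$ gives the facility location problem.

A *$p$-exchange* closes at most $p$ facilities and opens at most $p$. It is a *$p$-swap* if the two numbers are equal. Arya *et al.* [1] proved that local search with $p$-swaps has locality gap $3+\frac2p$ for the $k$-median problem. For $k$-facility location, Zhang [17] obtained the ratio $2+\sqrt3+\epsilon$ by scaling the facility costs and using insertions, deletions and swaps. Samei and Solis-Oba [16] obtained the same ratio with swaps alone, by searching each solution size separately. They remarked that giving up insertions and deletions loses nothing in this guarantee. Better approximation ratios have since been found by other methods, particularly for the $k$-median problem [3, 4, 5, 15].

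A locality gap measures how expensive a local optimum can be. It does not measure how far one must climb to leave it, or how well the good solutions are connected to each other. We study these two quantities, and ask whether insertions and deletions are dispensable for them too.

A *path* from a solution $S$ to a solution $T$ is a sequence of solutions that starts at $S$, ends at $T$, and advances by one allowed operation at a time. Its *height* is the largest cost of a solution on it. Throughout the paper,

$$a=\mathrm{cost}(S),\qquad b=\mathrm{cost}(T),\qquad M=\max\{a,b\}>0,$$

and $x_+=\max\{x,0\}$. Every path has height at least $M$. Following Hajek [12], the *depth* of a solution that is not optimal for its size is the least increase over its cost that must be accepted on a path of $p$-swaps to a cheaper solution.

Minimizing the height is a reconfiguration problem in the sense of Ito *et al.* [13]. Their algorithm for set cover passes through $S\cup T$. For facility location this gives height at most $2M$, but it ignores the bound $k$. Ohsaka and Matsuoka [14] gave a $\frac12$-approximation for the analogous problem of keeping a monotone submodular function large under single swaps.

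The closest work that we know is by Fan [6]. Inside a dynamic $k$-median algorithm, Fan builds a path of insertions, deletions and swaps on which every old facility is open or has a designated target open. With nearest facilities as targets, this bounds the service cost by $2\,\mathrm{cost}_s(S)+\mathrm{cost}_s(T)\le3M$. We know of no earlier tight bound or approximation threshold for the height in any of the three location problems.

### 1.1. Contributions

Let $|S|=|T|=n$. For $\delta\ge0$ define

$$\rho_0(\delta)=1+\tfrac12(1-\delta)_+^2,\qquad \rho(\delta)=\max\{\rho_0(\delta),\,3-\sqrt3\}.$$

The function $\rho$ decreases from $\frac32$ at $\delta=0$ to $3-\sqrt3\approx1.268$ at $\delta=2-\sqrt3$, and is constant afterwards. All our algorithms are deterministic and run in polynomial time.

1. **Swaps only.** We find a path of $p$-swaps of height at most $\min\{2,\frac32+\frac2p\}M$ (Theorem 3.3). Moreover, no depth exceeds $\frac12+\frac2p$ times the optimum for the same size. The constants $\frac32$ and $\frac12$ cannot be lowered for any fixed $p$, even with zero facility costs (Theorem 3.6). Thus, for large $p$, facility costs do not affect the worst barrier. In contrast, they raise the unscaled locality gap from 3 to 5 [16].

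2. **Comparable facility costs.** Suppose that the facility costs are all zero or within a fixed ratio of each other. For $1<r\le3$, the worst depth of a solution costing $r$ times the optimum for its size tends to $(3-r)^2/8$ times that optimum as $p$ grows (Theorems 3.5 and 3.6).

3. **Insertions and deletions.** If $k\ge(1+\delta)n$, Zhang's operations with $p=O(\epsilon^{-3})$ give height at most $(\rho(\delta)+\epsilon)M$. For the $k$-median problem they give $(\rho_0(\delta)+\epsilon)M$ (Theorem 4.3). Both functions are best possible (Theorem 4.5). Hence, for large $p$, the additional operations lower the worst barrier exactly when $\delta>0$.

4. **Hardness.** For every fixed $p$, it is NP-hard to approximate the minimum height within a constant below $\frac32$, $\rho(\delta)$ or $\rho_0(\delta)$ in the respective setting (Theorem 5.3).

The upper and lower bounds meet only as $p$ grows. For single swaps we leave the worst ratio between $\frac32$ and 2.

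### 1.2. Organization of the paper

Section 2 gives an algorithm that orders a collection of swaps. Section 3 applies it to paths that use only swaps and gives a tight example. Section 4 adds insertions and deletions. Section 5 proves the hardness result.

## 2. An algorithm for ordering the swaps

We will divide the facilities of $S$ and $T$ into blocks $0,1,\dots,N$. A variable $y_g$ equals 1 while block $g$ uses its facilities from $S$, and 0 when it uses those from $T$. The cost will be bounded by a polynomial

$$Q(y)=b+L(y)-R(y),\qquad R(y)=\sum_{g\ne g'}w_{gg'}y_gy_{g'},\tag{2.1}$$

where $L$ is a linear form and all $w_{gg'}\ge0$. In this section $Q$ is any such polynomial, with $a=Q(\mathbf 1)$ and $b=Q(\mathbf 0)$.

The *degree* of $g$ is $\sum_{g'\neq g}(w_{gg'}+w_{g'g})$. Let $D\geq0$ bound the degrees of $1,\dots,N$; block 0 may have any degree. Let $W\ge R(\mathbf 1)$, and let $B$ satisfy

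$$B\ge\theta a+(1-\theta)b+\theta(1-\theta)W\qquad\text{for all }\theta\in[0,1].\tag{2.2}$$

The right side is at least $Q(\theta\mathbf 1)$. So $Q\le B$ on the diagonal of the cube, and we want a sequence of vertices that is almost as good.

A related result of Guruswami *et al.* [11] orders the vertices of a simple graph so that every prefix cuts at most a $\frac12+o(1)$ fraction of the edges. They also treat large degrees separately. Here we need arbitrary weights and linear terms, and we use a potential function.

Put $\beta=B-b\ge0$ and define

$$\gamma(x)=\begin{cases}x+\beta,&0\le x<\beta,\\ 2\sqrt{\beta x},&x\ge\beta,\end{cases}\qquad P(y)=L(y)-\gamma(R(y)).$$

The following facts are immediate, also when $\beta=0$.

- **I.** The function $\gamma$ is concave and continuously differentiable, with $0\le\gamma'\le1$.
- **II.** $2x\gamma'(x)\le\gamma(x)\le x+\beta$.
- **III.** $\gamma(x)=\inf_{0<\theta\le1}(\theta x+\beta/\theta)$.

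We write $\partial_g$ for the derivative with respect to $y_g$.

> **Algorithm 1.** Order$(Q,B)$.
>
> 1. Set $y\leftarrow\mathbf 1$ and $v^0\leftarrow\mathbf 1$.
> 2. **For** $i\leftarrow1$ **to** $N$, perform steps 3–5.
> 3. Lower $y_0$ to a point of $[0,y_0]$ that minimizes $P$.
> 4. Among the indices $g\ge1$ with $y_g=1$, take one with largest $\partial_gP(y)$, and set $y_g\leftarrow0$.
> 5. Let $v^i$ be a copy of $y$ with coordinate 0 replaced by 0 or 1, whichever makes $Q$ smaller.
> 6. **Return** $v^0,\dots,v^N$ and $v^{N+1}=\mathbf 0$.

The new value in step 3 can be taken to be an end of the interval or the root of the linear equation $R(y)=\beta(\partial_0R/\partial_0L)^2$. The coefficients of this equation do not depend on earlier values of $y_0$. Each comparison involves at most two square roots of rational numbers, so the running time is polynomial.

**Lemma 2.1.** *Consecutive vectors returned by Order differ in at most one coordinate besides coordinate 0. Each of them satisfies*

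$$Q(v^i)\le B+D\,(\gamma'(0)-\gamma'(W))\le B+D.$$

*Proof.* By (2.2), $\theta L(\mathbf 1)-\theta^2R(\mathbf 1)\le\beta$ for all $\theta\in(0,1]$. Fact III then gives $P(\mathbf 1)\le0$.

Step 3 does not increase $P$, and after it $y_0\,\partial_0P\le0$. Since $L$ and $R$ are homogeneous of degrees 1 and 2, fact II gives

$$\sum_{g=0}^Ny_g\,\partial_gP=L-2R\,\gamma'(R)\ge P.$$

Therefore the index $g$ chosen in step 4 has $\partial_gP\ge\min\{P,0\}$.

Let $x$ and $x'$ be the values of $R$ before and after step 4. Then $x-x'=\partial_gR\in[0,D]$. By concavity of $\gamma$, the new value of $P$ is

$$P-\partial_gP+\gamma(x)-\gamma(x')-(x-x')\gamma'(x)\le P_++D\,(\gamma'(x')-\gamma'(x)).$$

The value of $R$ never increases, so the intervals $[x',x]$ of different iterations lie in $[0,W]$ and have disjoint interiors. As $\gamma'$ is nonincreasing, $P\le D(\gamma'(0)-\gamma'(W))$ at all times.

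Fact II also gives $Q(y)\le B+P(y)$. Finally, $Q$ is affine in $y_0$, so $Q(v^i)\le Q(y)$ in step 5. The first and last vectors have values $a,b\le B$. ∎

We also use a simpler rule, which we call *sorting*. Suppose that an affine function is taken from one point to another by changing one coordinate at a time, in increasing order of the resulting increments. Its values then form a convex sequence, so none exceeds the larger of the first and the last.

## 3. Bound for paths that use only swaps

Let $|S|=|T|=n$. For a client $j$, let $\sigma(j)\in S$ and $\tau(j)\in T$ be its closest facilities, at distances $s_j$ and $t_j$. Put $m_j=\min\{s_j,t_j\}$.

### 3.1. Pairing

> **Algorithm 2.** Pair$(S,T)$.
>
> 1. Pair every facility of $S\cap T$ with itself.
> 2. **While** unpaired facilities remain, pair an unpaired $s\in S$ and an unpaired $o\in T$ for which $c_{so}$ is smallest.

**Lemma 3.1.** *If $X$ contains a facility from every pair, then every client $j$ is within distance $\max\{s_j,t_j\}+s_j+t_j$ of $X$.*

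*Proof.* Consider the first pair formed that contains $\sigma(j)$ or $\tau(j)$. Both were available at that moment, so the members of this pair are at distance at most $c_{\sigma(j)\tau(j)}\le s_j+t_j$. One member is within $\max\{s_j,t_j\}$ of $j$. Hence both are within the stated distance, and one of them is in $X$. ∎

**Why this pairing.** The analyses in [10, 16] map each facility of one solution to the nearest facility of the other. Many facilities can have the same image, and an expensive image is what produces the gap of 5 in [16]. A greedy matching avoids this situation. Its drawback is that we cannot tell which of $\sigma(j)$ and $\tau(j)$ has a nearby partner, but this is harmless because $M$ is symmetric in $S$ and $T$. Charikar and Li [3] used a greedy matching of cluster centres for a similar purpose in rounding a linear program.

### 3.2. Analysing the intermediate solutions

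Group the pairs into blocks. Let $f_g^S$ and $f_g^T$ be the total costs of the facilities of block $g$ in $S$ and in $T$. We describe the state of a block by two numbers $(\xi_g,\eta_g)$:

- *old*, $(0,1)$: its facilities from $S$ are open;
- *new*, $(1,0)$: its facilities from $T$ are open;
- *doubled*, $(0,0)$: all its facilities are open.

A facility used as a subscript stands for its block. For $g\ne g'$, let $w_{gg'}$ be the sum of $s_j+t_j$ over the clients with $\sigma(j)$ in $g$ and $\tau(j)$ in $g'$. Define

$$\begin{aligned}U(\xi,\eta)={}&\sum_g\left[f_g^S(1-\xi_g)+f_g^T(1-\eta_g)\right]\\&+\sum_{j\in C}\left[m_j+(t_j-m_j)\xi_{\sigma(j)}+(s_j-m_j)\eta_{\tau(j)}\right]+\sum_{g\ne g'}w_{gg'}\xi_g\eta_{g'}.\end{aligned}\tag{3.1}$$

Then $U(\mathbf 0,\mathbf 1)=a$ and $U(\mathbf 1,\mathbf 0)=b$. Also, $U$ is affine in $(\xi_g,\eta_g)$ when the other blocks are fixed.

**Lemma 3.2.** *If every block is in one of the three states, the set of open facilities costs at most $U(\xi,\eta)$.*

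*Proof.* The first sum bounds the facility cost. If $(\xi_{\sigma(j)},\eta_{\tau(j)})$ is $(0,0)$, $(1,0)$ or $(0,1)$, client $j$ contributes $m_j$, $t_j$ or $s_j$ respectively, and a facility at that distance is open.

If it is $(1,1)$, then $\sigma(j)$ and $\tau(j)$ lie in different blocks. The contribution of $j$, including its share of the last sum, is $\max\{s_j,t_j\}+s_j+t_j$, and Lemma 3.1 applies. ∎

The *load* of a pair is the sum of its two facility costs and of $s_j+t_j$ over the clients with $\sigma(j)$ or $\tau(j)$ in the pair. The loads add up to at most $2(a+b)$. If a pair forms a block by itself, its degree is at most its load.

We now combine the two lemmas. Paths can be reversed, so assume $a\ge b$. Let block 0 consist of the $\min\{p-1,n\}$ pairs of largest load, and let every other pair be its own block. The polynomial $Q(y)=U(\mathbf 1-y,y)$ has the form (2.1), and we may take

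$$W=a+b,\qquad D=\frac{2(a+b)}p.$$

The right side of (2.2) is $b+2a\theta-(a+b)\theta^2$, whose maximum is

$$B=b+\frac{a^2}{a+b}=a+\frac{b^2}{a+b}.$$

For this $B$ we have $\gamma'(0)-\gamma'(W)=1-\frac a{a+b}=\frac b{a+b}$. The additive term in Lemma 2.1 is therefore $2b/p$. Each step of Order changes at most $p$ pairs, so it is a $p$-swap, and at most $n$ steps change anything.

For small $p$ there is a better argument. Make every pair its own block. For values in $\{0,1\}$ we have $(1-y_g)y_{g'}\le\frac12(1-y_g+y_{g'})$. Substituting this in (3.1) bounds $Q$ by an affine function whose values at $\mathbf 1$ and $\mathbf 0$ are at most $M+\frac{a+b}2\le2M$. Sorting gives a path of single swaps. We have proved the following.

**Theorem 3.3.** *Let $S$ and $T$ be solutions of the same size $n$, with costs $a\ge b$. For every $p\ge1$, one can compute in polynomial time a path of at most $n$ $p$-swaps from $S$ to $T$ of height at most*

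$$a+\frac{b^2}{a+b}+\frac{2b}p\ \le\ a+\Big(\frac12+\frac2p\Big)b\ \le\ \Big(\frac32+\frac2p\Big)M.$$

*One can also compute a path of single swaps of height at most $2M$.*

Taking $T$ optimal for its size gives the next statement.

**Corollary 3.4.** *The depth of a solution is at most $\frac12+\frac2p$ times the cost of the best solution of the same size.*

### 3.3. Special case when the facility costs are within a bounded ratio

Suppose that $f_i\le\kappa f_{i'}$ for all $i,i'\in F$. The $k$-median problem satisfies this with $\kappa=1$. Let $a\ge b>0$ and $q=\lfloor\sqrt p\rfloor$.

Here we use the partition of [10, 16] in place of the pairing. Let $\pi(o)$ be a facility of $S$ closest to $o\in T$, with $\pi(o)=o$ if $o\in S$. For every client $j$,

$$c_{j\,\pi(\tau(j))}\le t_j+c_{\tau(j)\sigma(j)}\le s_j+2t_j.\tag{3.2}$$

For each $s$ in the image of $\pi$, form a *star* with centre $s$. Its side in $T$ is $\pi^{-1}(s)$. Its side in $S$ consists of $s$ and $|\pi^{-1}(s)|-1$ facilities outside the image of $\pi$. Since $|S|=|T|$, the stars can be chosen to partition $S\cup T$.

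A star with $|\pi^{-1}(s)|\le q$ is one block. The other stars are *large*. In a large star we pair $s$ with a facility $o_s\in\pi^{-1}(s)$, pair the remaining facilities of the two sides arbitrarily, and make each pair a block. If $s\in T$ we take $o_s=s$. Otherwise $o_s$ minimizes

$$\omega(o)=\kappa f_o+\sum_{j:\,\tau(j)=o}(s_j+t_j)$$

over $\pi^{-1}(s)$. By (3.2), opening $s$ in place of $o_s$ and sending to it the clients with $\tau(j)=o_s$ adds at most $\omega(o_s)$ to the cost. It adds nothing if $o_s=s$. Over all large stars these additions total at most

$$e=\frac{a+(\kappa+1)b}q.$$

For a 0/1 vector $y$, let $X(y)$ take the side in $S$ of each block with $y_g=1$, and the side in $T$ of every other block. Let $X'(y)$ be $X(y)$ with every open $o_s$ replaced by $s$. It has $n$ facilities and contains the centres of all large stars. Define

$$Q(y)=\mathrm{cost}_f(X(y))+\sum_{j\in C}\left[t_j+(s_j-t_j)y_{\tau(j)}\right]+{\sum_j}'\,2t_j(1-y_{\sigma(j)})y_{\tau(j)},$$

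where the last sum is over the clients whose two facilities lie in different blocks. We claim that

$$\mathrm{cost}(X'(y))\le Q(y)+e.\tag{3.3}$$

If $y_{\tau(j)}=0$, send $j$ to $\tau(j)$ or to its replacement. All replacements are paid for by $e$. If $y_{\tau(j)}=y_{\sigma(j)}=1$, send $j$ to $\sigma(j)$. In the remaining case $j$ contributes $s_j+2t_j$, and we send it to $\pi(\tau(j))$. This facility is open, because it is the centre of a large star or lies in the block of $\tau(j)$. Now (3.3) follows from (3.2).

The polynomial $Q$ has the form (2.1), with end values $a$ and $b$ and with $W=2b$. Merge the $q-1$ blocks of largest degree (all blocks, if there are fewer) into block 0. Inequality (3.3) still holds, and we may take $D=4b/q$. The maximum in (2.2) is $a+(3b-a)_+^2/(8b)$.

Each step of Order swaps at most $q^2\le p$ facilities, and the sets $X'(v^i)$ lead from $S$ to $X'(\mathbf 0)$. From there we swap each centre $s$ of a large star for $o_s$, one at a time. These last solutions cost at most $b+e$. Lemma 2.1 and (3.3) give the following.

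**Theorem 3.5.** *Suppose that $f_i\le\kappa f_{i'}$ for all facilities $i,i'$. Let $S$ and $T$ have the same size and costs $a\ge b>0$. One can compute in polynomial time a path of $p$-swaps from $S$ to $T$ of height at most*

$$a+\frac{(3b-a)_+^2}{8b}+\frac{a+(\kappa+5)b}{\lfloor\sqrt p\rfloor}.$$

### 3.4. Tight example

We use a subdivided complete bipartite graph, a construction familiar from lower bounds on locality gaps (see [5]). Let $F=S\cup T$, where $S$ and $T$ are disjoint sets of $n$ facilities of cost zero. Fix $r\in[1,3]$. For every $(s,o)\in S\times T$ there is one client, joined to $s$ by an edge of length $r$ and to $o$ by an edge of length 1.

In the shortest path metric, this client is at distance $r+2$ from the rest of $S$ and $2r+1\ge r+2$ from the rest of $T$. We have $a=rn^2$ and $b=n^2$, and $T$ is optimal.

A solution with $xn$ facilities from $T$ and $(1-x)n$ from $S$ has cost

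$$n^2\left[x+(1-x)^2r+x(1-x)(r+2)\right]=n^2\left[r+\frac{(3-r)^2}8-2(x-x^*)^2\right],$$

where $x^*=(3-r)/4$. A $p$-swap changes $x$ by at most $p/n$. The solution $T$, and every solution of size $n$ cheaper than $S$, has $x>x^*$. A path from $S$ to any of them therefore visits a solution with $|x-x^*|\le p/(2n)$.

**Theorem 3.6.** *For all $p$, $n$ and $r\in[1,3]$ there is a $k$-median instance with solutions $S,T$ of size $n$, where $T$ is optimal and $a=rb$, in which every path of $p$-swaps from $S$ to $T$, or to any solution cheaper than $S$, has height at least*

$$a+\left(\frac{(3-r)^2}8-\frac{p^2}{2n^2}\right)b.$$

For large $n$ this matches the main terms of Theorem 3.5. The case $r=1$ shows that $\frac32$ is tight in Theorem 3.3. Letting $r$ decrease to 1 shows that $\frac12$ is tight in Corollary 3.4.

## 4. Allowing insertions and deletions

Now let $k\ge(1+\delta)n$, and return to the pairs of Section 3.1. We double some pairs, swap the others, and then close the surplus facilities. Doubling shrinks the quadratic term of (3.1) but adds facility cost. The two effects balance when a fraction $2-\sqrt3$ of the pairs is doubled.

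Put $\delta_0=\min\{\delta,2-\sqrt3\}$. If all facility costs are zero, put $\delta_0=\min\{\delta,1\}$ instead. Our target ratio is then $1+\frac12(1-\delta_0)^2$. Fix $0<\epsilon<1$ and set

$$h=\lceil13/\epsilon^2\rceil,\qquad p=\lceil h/\epsilon\rceil.$$

If $n\le p$, one swap takes $S$ to $T$. If $\delta_0<3\epsilon$, Theorem 3.3 comes within $4\epsilon$ of the target. We exclude these cases and fix a rational $u\in[\delta_0-3\epsilon,\delta_0-2\epsilon]$.

### 4.1. Choosing the doubled pairs

Let block 0 consist of the $h$ pairs of largest load. Every other pair is *light* and forms its own block. A light pair has load at most $\mu=4M/h$.

For a set $Z$ of light pairs, put $z_g=0$ for $g\in Z$ and $z_g=1$ for the other light pairs. Put $z_0=1-u$. Define

$$a'=U(\mathbf 0,z),\qquad b'=U(z,\mathbf 0),\qquad W'=\sum_{g\ne g'}w_{gg'}z_gz_{g'}.$$

**Lemma 4.1.** *One can find in polynomial time a set $Z$ with $n+|Z|+h\le k$ and*

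$$\max\{a',b'\}+\frac{W'}4\le\left(1+\frac{(1-u)^2}2+2\epsilon\right)M.$$

*Proof.* Put each light pair in $Z$ independently with probability $u$, so that $\mathbb Ez_g=1-u$ for every block. Let $K=\mathrm{cost}_s(S)+\mathrm{cost}_s(T)\le2M$. Then

$$\mathbb Ea'=(1-u)a+uU(\mathbf 0,\mathbf 0),\quad \mathbb Eb'=(1-u)b+uU(\mathbf 0,\mathbf 0),\quad \mathbb EW'\le(1-u)^2K.$$

We first show that

$$\max\{\mathbb Ea',\mathbb Eb'\}+\frac{\mathbb EW'}4\le\left(1+\frac{(1-u)^2}2\right)M.\tag{4.1}$$

With zero facility costs this follows from $U(\mathbf 0,\mathbf 0)=\sum_jm_j\le M$. In general, $m_j\le(s_j+t_j)/2$ gives $U(\mathbf 0,\mathbf 0)\le a+b-K/2$. The left side of (4.1) is then at most

$$(1+u)M+\frac K2\left(\frac{(1-u)^2}2-u\right).$$

The coefficient of $K$ is nonnegative because $u\le2-\sqrt3$. Substituting $K\le2M$ gives (4.1).

We next use a form of the Efron–Stein inequality [2, Cor. 3.2]. If changing the $g$th of several independent variables changes a function by at most $d_g$, then its variance is at most $\frac14\sum_gd_g^2$. For each of $a',b',W'$ we can take $d_g$ to be the load of pair $g$. Each variance is therefore at most $\frac14\mu\cdot4M=4M^2/h$. Also $\mathrm{Var}\,|Z|\le n/4$. Hence

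$$\Theta=\frac{(a'-\mathbb Ea')^2+(b'-\mathbb Eb')^2+(W'-\mathbb EW')^2}{M^2}+\frac{(|Z|-\mathbb E|Z|)^2}{n^2}$$

has expectation at most $13/h\le\epsilon^2$.

Since $\Theta$ is a polynomial of degree at most four in the variables $z_g$, the method of conditional expectations finds $Z$ with $\Theta\le\epsilon^2$. For this set, $a'$, $b'$ and $W'$ are within $\epsilon M$ of their expectations, so (4.1) gives the cost bound. Finally, $|Z|+h\le(u+\epsilon)n+\epsilon n\le\delta n$. ∎

### 4.2. Bounding the height

**Lemma 4.2.** *Solutions $X\subseteq X'$ are joined by a path of single insertions of height $\max\{\mathrm{cost}(X),\mathrm{cost}(X')\}$.*

*Proof.* The saving of a client between $X$ and $X'$ is achieved by one facility, and no insertion increases a service cost. Thus

$$\sum_{i\in X'\setminus X}\left[\mathrm{cost}(X\cup\{i\})-\mathrm{cost}(X)\right]\le\mathrm{cost}(X')-\mathrm{cost}(X).$$

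The best insertion therefore leads to cost at most $\max\{\mathrm{cost}(X),\mathrm{cost}(X')\}$. Perform it and repeat. ∎

We first build a sequence of points $(\xi,\eta)$ in which block 0 may lie anywhere in the triangle spanned by its three states.

1. Go from $(\mathbf 0,\mathbf 1)$ to $(\mathbf 0,z)$ by sorting. This is possible because $U(\mathbf 0,\cdot)$ is affine, and it keeps $U\le\max\{a,a'\}$.
2. Go from $(\mathbf 0,z)$ to $(z,\mathbf 0)$. Substituting $\xi_g=z_g(1-y_g)$ and $\eta_g=z_gy_g$ turns $U$ into a polynomial of the form (2.1), with end values $a',b'$ and total weight $W'$. Apply Lemma 2.1 with $B=\max\{a',b'\}+W'/4$ and $D=\mu$.
3. Go from $(z,\mathbf 0)$ to $(\mathbf 1,\mathbf 0)$ by sorting. This keeps $U\le\max\{b',b\}$.

By Lemma 4.1, every point of the sequence satisfies

$$U\le\left(1+\tfrac12(1-u)^2+2\epsilon\right)M+\mu.\tag{4.2}$$

Every light pair is always in one of its three states, and only pairs in $Z$ are doubled. Consecutive points differ in at most one light pair and possibly in block 0.

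At each point other than the first and last, move block 0 to the state that minimizes $U$. Since $U$ is affine on the triangle, (4.2) is preserved. Each point now describes a solution with at most $n+|Z|+h\le k$ facilities.

To pass from one of these solutions to the next, first change the light pair. This takes at most one insertion, deletion or single swap. It raises $U$ by at most $2\mu$, because the contribution of client $j$ to $U$ always lies between 0 and $2(s_j+t_j)$.

Then change block 0. A change between old and new is an $h$-swap. A change to or from the doubled state is carried out by Lemma 4.2, forwards or backwards. The size bound holds throughout.

By Lemma 3.2, the height exceeds the right side of (4.2) by at most $2\mu$. Since $3\mu\le\epsilon M$ and $u\ge\delta_0-3\epsilon$, it is at most

$$\left(1+\tfrac12(1-\delta_0)^2+6\epsilon\right)M.\tag{4.3}$$

**Theorem 4.3.** *For every $0<\epsilon<1$ there is $p=O(\epsilon^{-3})$ with the following property. If $|S|=|T|=n$ and $k\ge(1+\delta)n$, one can compute in polynomial time a path of single insertions, single deletions and $p$-swaps from $S$ to $T$ of height at most $(\rho(\delta)+\epsilon)M$. With zero facility costs the height is at most $(\rho_0(\delta)+\epsilon)M$.*

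*For solutions of different sizes, the same bounds hold for paths of $p$-exchanges, with $n=\max\{|S|,|T|\}$. In particular, $p$-exchanges give height at most $(3-\sqrt3+\epsilon)M$ for the facility location problem.*

*Proof.* The first part is (4.3) with $\epsilon/6$ in place of $\epsilon$.

For different sizes, pad the smaller solution with dummy facilities of cost zero. Place each dummy at distance $\Delta$ from every other point, where $\Delta$ exceeds both $3M$ and the diameter. Apply the first part to the padded solutions. A set of dummies alone is too expensive to occur on the path. Erasing the dummies therefore changes no cost, and it turns every operation into a $p$-exchange. When there is no bound on the number of facilities, take $k=2n$. ∎

### 4.3. Tight example

Suppose that the facilities are divided into *left* and *right* ones, that $S$ consists of $n$ left facilities, and that $T$ consists of $n$ right facilities. For $\varphi\ge0$ and a solution $X$ with $\lambda n$ left and $\lambda'n$ right facilities, put

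$$G_\varphi(X)=1+2(1-\lambda)_+(1-\lambda')_++\varphi(\lambda+\lambda').$$

**Lemma 4.4.** *Every path of $p$-exchanges from $S$ to $T$ contains a solution $X$ such that*

$$G_\varphi(X)\ge1+2\varphi-\frac{\varphi^2}2-\frac{p^2}{2n^2}.$$

*If $k=\lceil(1+\delta)n\rceil$, then also $G_0(X)\ge\rho_0(\delta)-\frac1n-\frac{p^2}{2n^2}$.*

*Proof.* Along the path, $\lambda-\lambda'$ goes from 1 to $-1$ in steps of size at most $2p/n$. Choose $X$ with $|\lambda-\lambda'|\le p/n$, and let $x=2-\lambda-\lambda'$. We have

$$4(1-\lambda)_+(1-\lambda')_+\ge x_+^2-(\lambda-\lambda')^2.$$

Indeed, this is trivial for $x\le0$, and for $x>0$ the right side equals $4(1-\lambda)(1-\lambda')$, with at most one negative factor. Therefore

$$G_\varphi(X)\ge1+\frac{x_+^2}2+\varphi(2-x)-\frac{p^2}{2n^2}.$$

The first claim follows from $x_+^2/2\ge\varphi x-\varphi^2/2$. The second follows from $x\ge1-\delta-1/n$. ∎

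Take the instance of Section 3.4 with $r=1$, and give every facility the cost $\varphi n$. Every solution $X$ then costs exactly $n^2G_\varphi(X)$, and $M=(1+\varphi)n^2$. As $n$ grows, the choice $\varphi=0$ forces the ratio $\rho_0(\delta)$. The choice $\varphi=\sqrt3-1$ forces the ratio

$$\frac{1+2\varphi-\varphi^2/2}{1+\varphi}=3-\sqrt3,\tag{4.4}$$

whatever the value of $k$.

**Theorem 4.5.** *For no fixed $p$ and $\delta\geq0$ can $\rho(\delta)$ or $\rho_0(\delta)$ be replaced by a smaller constant in Theorem 4.3. This holds even if all $p$-exchanges are allowed and all facility costs are equal.*

## 5. Hardness of finding a lower path

Our paths stay inside $S\cup T$, while a lowest path may use other facilities, as Ohsaka and Matsuoka [14] observed for submodular functions. We show that it is hard to take advantage of this.

The plan is to add to the tight example a detour that is useful only if a set system has a small cover. Placing a hard instance between two trivial solutions is a standard device in reconfiguration [11, 13]. The distances 1 and 3 come from Guha and Khuller [9].

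Feige, Lovász and Tetali [8], extending Feige [7], proved the following for all constants $c_0,\epsilon_0>0$. Given a set system and an integer $t$, it is NP-hard to distinguish the case where $t$ sets cover the ground set from the case where, for every $x\le c_0t$, any $x$ sets cover at most a fraction $1-(1-1/t)^x+\epsilon_0$ of it.

We can take $c_0$ so large that $e^{-c_0}\le\epsilon_0$. We can also assume that $t$ is large, since bounded $t$ is handled by enumeration. As $(1-1/t)^x$ then approximates $e^{-x/t}$ uniformly in $x$, we obtain the following form.

**Lemma 5.1 ([7, 8]).** *For every $\epsilon_0>0$, given a family $\mathcal A$ of subsets of a set $E$ and an integer $t$, it is NP-hard to distinguish these two cases.*

- *Yes: some $t$ sets of $\mathcal A$ cover $E$.*
- *No: for every $x\ge0$, any $x$ sets leave at least a fraction $e^{-x/t}-\epsilon_0$ of $E$ uncovered.*

Fix an integer $m$ and a rational $\varphi\ge0$. Let $n=m^2t$, and write $[m]=\{1,\dots,m\}$. We build the following instance.

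- **Facilities.** The left facilities are the pairs $(i,\alpha)\in[m]\times[mt]$, which form $S$, and the triples $(i,\ell,A)\in[m]\times[m]\times\mathcal A$. The right facilities are a disjoint copy of these, and the copy of $S$ is $T$.
- **Clients.** There is one client for each tuple $(\ell;\,i,\alpha,e;\,i',\alpha',e')$, where $\ell,i,i'\in[m]$, $\alpha,\alpha'\in[mt]$ and $e,e'\in E$.
- **Distances.** This client is *close* to the left facility $(i,\alpha)$ and to the left facilities $(i,\ell,A)$ with $e\in A$. It is also close to the right facility $(i',\alpha')$ and to the right facilities $(i',\ell,A)$ with $e'\in A$. Its distance is 1 to close facilities and 3 to all others. Two distinct facilities, or two distinct clients, are at distance 2.
- **Facility costs.** Every facility costs $\varphi|C|/n$.

These distances form a metric, and $\mathrm{cost}(S)=\mathrm{cost}(T)=M=(1+\varphi)|C|$.

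**Lemma 5.2.** *In the Yes case there is a path of single swaps from $S$ to $T$ of height at most $M+2|C|/m$. In the No case every solution $X$ has cost at least $(G_\varphi(X)-4\epsilon_0)|C|$.*

*Proof.* In the Yes case, let $\mathcal A^*$ be a cover with $t$ sets. The path has three stages of $m$ rounds. Each round replaces $mt$ facilities, one at a time.

1. For each $i$, replace the left facilities $(i,\alpha)$ by the left facilities $(i,\ell,A)$ with $\ell\in[m]$ and $A\in\mathcal A^*$.
2. For each $\ell$, replace the left facilities $(i,\ell,A)$ with $i\in[m]$ and $A\in\mathcal A^*$ by their right copies.
3. For each $i'$, replace the open right facilities $(i',\ell,A)$ by the right facilities $(i',\alpha')$.

During a round, only clients with the current value of $i$, $\ell$ or $i'$, respectively, can lack a close open facility. They form a fraction $1/m$ of the clients, which proves the first claim.

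In the No case, fix $X$. Let $v_i$ be the fraction of the left facilities $(i,\alpha)$ that are closed. Let $t\,x_{i\ell}$ be the number of open left facilities of the form $(i,\ell,A)$. Put

$$v=\frac1m\sum_iv_i,\qquad x_\ell=\frac1m\sum_ix_{i\ell},\qquad x=\frac1m\sum_\ell x_\ell.$$

Define $v',x'_\ell,x'$ in the same way on the right. Counting open facilities gives $1-\lambda=v-x$ and $1-\lambda'=v'-x'$.

It suffices to show that a uniformly random client has no close open facility with probability at least $(1-\lambda)_+(1-\lambda')_+-2\epsilon_0$. This is trivial if $v=0$ or $v'=0$, so assume that both are positive.

Given $\ell$, the probability that no close left facility is open is at least

$$\frac1m\sum_iv_i\exp(-x_{i\ell})-\epsilon_0\ \ge\ v\exp(-x_\ell/v)-\epsilon_0.$$

Here we used Jensen's inequality with weights $v_i/(mv)$, together with $v_i\le1$. The corresponding bound holds on the right, and the two events are independent given $\ell$. Both therefore occur with conditional probability at least

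$$vv'\exp(-x_\ell/v-x'_\ell/v')-2\epsilon_0.$$

Averaging over $\ell$ and using Jensen's inequality again gives at least

$$v\exp(-x/v)\cdot v'\exp(-x'/v')-2\epsilon_0\ \ge\ (v-x)_+(v'-x')_+-2\epsilon_0.\qquad∎$$

**Theorem 5.3.** *Fix $p\ge1$, a rational $\delta\ge0$ and $0<\epsilon<\frac12(\rho(\delta)-1)$. Consider metric instances with equal facility costs and two solutions $S,T$ of size $n$ and cost $M$, where $k=\lceil(1+\delta)n\rceil$. It is NP-hard to distinguish the following cases.*

1. *Some path of single swaps from $S$ to $T$ has height at most $(1+\epsilon)M$.*
2. *Every path of $p$-exchanges from $S$ to $T$ has height at least $(\rho(\delta)-\epsilon)M$.*

*The statement also holds for the $k$-median problem with $\rho_0(\delta)$ in place of $\rho(\delta)$, and for the facility location problem with $3-\sqrt3$ in its place.*

*Proof.* Take $\epsilon_0=\epsilon/8$. Choose the constant $m$ so large that $2/m\le\epsilon$ and $\frac1n+\frac{p^2}{2n^2}\le\epsilon/4$ for all $n\ge m^2$. The construction has polynomial size. By Lemma 5.2, Yes instances satisfy case 1.

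For No instances, combine Lemmas 5.2 and 4.4. With $\varphi=0$, every path has height at least $(\rho_0(\delta)-\epsilon)M$. Alternatively, take a rational $\varphi$ for which the left side of (4.4) is at least $3-\sqrt3-\epsilon/4$. Then every path has height at least $(3-\sqrt3-\epsilon)M$, with or without the bound $k$. The better of the two choices gives $\rho(\delta)$. ∎

Paths of swaps keep the size equal to $n$, so they are covered by the case $\delta=0$, where $\rho(0)=\frac32$. Since every path has height at least $M$, Theorems 3.3 and 4.3 are approximation algorithms for the minimum height. Unless $\mathrm P=\mathrm{NP}$, their limiting ratios $\frac32$, $\rho(\delta)$ and $\rho_0(\delta)$ cannot be improved.
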